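# Support, Plausibility and Conflict in a Complete Directed Acyclic Graph: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Consider independent simple support functions, one in favor of each vertex and one against each edge of a complete directed acyclic graph on $n$ vertices. Let $\Theta$ be the frame of all $2^n$ paths. Bergsten and Schubert showed that, provided the conflict is not total, the support and plausibility that Dempster's rule gives to one completely specified path can be calculated exactly, numerically or symbolically, in $O(|\Theta|\log|\Theta|)$ operations. This paper gives a short proof. It rests on one observation: a path is the only one compatible with the evidence exactly when it is compatible and cannot be entered from the side. This condition is tested in a single pass over the vertices, which yields a two-line recursion for support. A similar pass yields the conflict. The recursions need $O(|\Theta|)$ operations for one path, and $O(|\Theta|\log|\Theta|)$ operations for all paths together. The original explicit formulas are also recovered.*

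## 1. INTRODUCTION

Dempster's rule [1, 2] is easy to state, but applying it directly can take time exponential in the number of pieces of evidence. Exact methods for structured evidence are therefore of interest. One such structure arises in tracking. There are $n$ observations ordered in time, with independent evidence for each observation and against each direct transition, and we ask which sequence of observations is best supported.

Bergsten and Schubert [3] gave explicit formulas for the plausibility and support of a given sequence and for the conflict. Their main result is that these can be evaluated in $O(n2^n)$ operations. Their derivation of the support has separate arguments for the two ends of the path, for shortcuts along it, and for detours away from it. Their derivation of the conflict has to correct for mass counted more than once.

In this paper one lemma replaces the case analysis, and nothing is counted twice. For the same evidence, and whenever Dempster's rule is defined, we obtain the bound $O(2^n)$ for one path and $O(n2^n)$ for all $2^n$ paths together. No result of [3] is used.

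We recall the necessary theory (Section 2), specify the evidence (Section 3) and discuss earlier work (Section 4). We then write the classic algorithm as a random experiment (Section 5), derive the recursions (Section 6) and count operations (Section 7). The whole proof consists of Sections 5, 6.1–6.3 and 7, with the notation introduced at the start of Section 6. Section 6.4 is an example, and Section 6.5 recovers the formulas of [3].

## 2. DEMPSTER-SHAFER THEORY

A basic probability assignment on a finite frame $\Theta$ is a probability distribution $m$ on the nonempty subsets of $\Theta$. It defines

$$\mathrm{Bel}(A)=\sum_{B\subseteq A}m(B),\qquad \mathrm{Pls}(A)=\sum_{B\cap A\ne\varnothing}m(B).$$

It describes a simple support function if all its mass lies on one set and on $\Theta$.

To combine assignments $m_1,\dots,m_N$ by Dempster's rule, form

$$m^*(A)=\sum_{A_1\cap\dots\cap A_N=A}m_1(A_1)\cdots m_N(A_N).$$

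The number $k=m^*(\varnothing)$ is the *conflict*. The rule is defined when $k<1$, and it then assigns $m^*(A)/(1-k)$ to each nonempty $A$.

For an element $S\in\Theta$, we write $\mathrm{Spt}(S)$ and $\mathrm{Pls}(S)$ for the combined belief and plausibility of $\{S\}$. A star denotes the value before division by $1-k$.

## 3. THE PROBLEM DOMAIN

The graph has vertices $1,\dots,n$ and an edge $(u,v)$ whenever $u<v$. A completely specified path, or simply a *path*, is any set of vertices, traversed in increasing order. The frame $\Theta$ consists of all $2^n$ paths, including the empty one. The following simple support functions are to be combined, with arbitrary $p_t,q_{uv}\in[0,1]$.

1. For each vertex $t$, mass $p_t$ on the paths that contain $t$.
2. For each edge $(u,v)$, mass $q_{uv}$ on the paths that do not use this edge.

To avoid special cases, we add a first vertex $0$ and a last vertex $n+1$ to every path. These carry no evidence, and we put

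$$q_{0v}=q_{u,n+1}=0.$$

Given a path $S$ and a vertex $t$, let $t^+$ be the first vertex of $S$ after $t$, and let $t^-$ be the last vertex of $S$ before $t$. For $R\subseteq\{0,\dots,v-1\}$ put

$$Q_v(R)=\prod_{u\in R}q_{uv}.$$

## 4. PREVIOUS WORK

### 4.1. Belief functions and network reliability

Viewing a belief function as a random set goes back to Dempster [1] and Nguyen [4]. Provan [5] and Kohlas [6] observed that combining independent uncertain arguments is a reliability calculation.

A standard way to perform such a calculation is to move through the network while keeping the distribution of the state at the boundary; see Carlier and Lucet [7]. For acyclic networks, Chen et al. [8] propagate the distribution of the set of reached vertices in a cut.

For general belief functions, Kennes and Smets [9] carry out Dempster's rule by fast Möbius transforms, which process one element at a time. Their method works on all subsets of $\Theta$, and so is doubly exponential in $n$ for our problem.

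### 4.2. Comparison with our method

The closest work is [3], which is the only earlier derivation of these formulas known to us. The model and the plausibility formula are taken from there. The inner sum in its support formula already distinguishes, in effect, between reachable and unreachable vertices outside the path.

Our recursion for conflict is the standard reliability method of [7, 8], adapted to vertices that must be visited. What we add is the treatment of support. The lemma in Section 6.2 turns uniqueness of a path into requirements on individual edges. We test them in an order that needs no memory of the earlier part of the path, apart from a set of reachable vertices. This lets different paths share their calculations, level by level, in the manner of the transforms in [9].

## 5. DEMPSTER'S RULE - THE CLASSIC ALGORITHM

The classic algorithm runs through all ways of choosing one set from each piece of evidence. Let us make this choice at random. Independently, *mark* each vertex $t\in\{1,\dots,n\}$ with probability $p_t$ and *close* each edge $(u,v)$ with probability $q_{uv}$. Edges that are not closed are *open*.

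The intersection $\Gamma$ of the chosen sets consists of the paths that contain every marked vertex and use only open edges. We call these paths *admissible*. By definition $m^*$ is the distribution of $\Gamma$, so

$$k=\Pr(\Gamma=\varnothing),\qquad \mathrm{Pls}^*(S)=\Pr(S\in\Gamma),\qquad \mathrm{Spt}^*(S)=\Pr(\Gamma=\{S\}).\tag{1}$$

## 6. DEMPSTER'S RULE - THE NEW ALGORITHM

A *route to $v$* is an increasing sequence from $0$ to $v$ that uses only open edges and contains every marked vertex before $v$. The admissible paths are the routes to $n+1$. Call $v$ *reachable* if there is a route to it, and let

$$R_t=\{u<t:\ u\text{ is reachable and no vertex strictly between }u\text{ and }t\text{ is marked}\}.$$

For $t\ge1$, a route to $t$ is precisely a route to some $u\in R_t$ followed by an open edge $(u,t)$. Hence $t$ is reachable exactly when some edge from $R_t$ to $t$ is open. We have $R_1=\{0\}$, and

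$$R_{t+1}\text{ arises from }R_t\text{ by emptying it if }t\text{ is marked, then adding }t\text{ if }t\text{ is reachable.}\tag{2}$$

### 6.1. Plausibility

A path is admissible when its edges are open and the vertices outside it are unmarked. Thus

$$\mathrm{Pls}^*(S)=\prod_{t\notin S}(1-p_t)\prod_{t\in S,\ t\le n}(1-q_{t,t^+}).\tag{3}$$

### 6.2. Support

6.2.1. EXPLAINING THE ALGORITHM FOR SUPPORT. A second admissible path must join $S$ somewhere.

**Lemma.** *An admissible path $S$ is the only admissible path if and only if, for every $v\in S\setminus\{0\}$, all edges from $R_v\setminus\{v^-\}$ to $v$ are closed.*

*Proof.* If such an edge $(u,v)$ is open, take a route to $u$, step to $v$, and continue along $S$. This is a second admissible path. Conversely, follow a second admissible path backwards from $n+1$ until it first uses an edge $(u,v)$ that is not an edge of $S$. This edge is open, $v\in S$, and $u\in R_v\setminus\{v^-\}$. ∎

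Suppose that $S$ is admissible. Then its vertices are reachable and all other vertices are unmarked. So for $s\in S$ with $s\le n$, rule (2) shows that $R_{s^+}\setminus\{s\}$ consists of the reachable vertices strictly between $s$ and $s^+$, together with $R_s$ if $s$ is unmarked and $s\neq0$.

The condition of the lemma is therefore tested by the following pass. Start with $R=\{0\}$, and for $t=1,\dots,n$ do the following.

- **$t\notin S$.** If all edges from $R$ to $t$ are closed, do nothing. Otherwise *require* that $(t,t^+)$ is closed, and add $t$ to $R$.
- **$t\in S$.** If $t$ is marked, replace $R$ by $\{t\}$. Otherwise *require* that all edges from $R$ to $t^+$ are closed, and add $t$ to $R$.

The pass is defined for every outcome of the experiment. When $S$ is admissible, step $t$ starts with $R=R_t$, and the requirements are exactly those of the lemma. Hence $\Gamma=\{S\}$ if and only if $S$ is admissible and all requirements are met.

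The steps use disjoint sets of random variables. The mark of $t$ can be examined only in step $t$. An edge $(u,v)$ can be examined only in step $v$ if $v\notin S$, and only in step $\max(u,v^-)$ if $v\in S$. Moreover, no step examines an edge of $S$ or a mark outside $S$. The pass is therefore independent of the event that $S$ is admissible.

6.2.2. THE ALGORITHM FOR SUPPORT. Let $U_t(R)$ be the probability that steps $t,\dots,n$, started from $R\subseteq\{0,\dots,t-1\}$, meet all their requirements. Then $U_{n+1}(R)=1$, and conditioning on step $t$ gives

$$U_t(R)=\begin{cases}Q_t(R)\,U_{t+1}(R)+\bigl(1-Q_t(R)\bigr)\,q_{t,t^+}\,U_{t+1}(R\cup\{t\}),&t\notin S,\\[4pt] p_t\,U_{t+1}(\{t\})+(1-p_t)\,Q_{t^+}(R)\,U_{t+1}(R\cup\{t\}),&t\in S.\end{cases}\tag{4}$$

By (1) and the independence just shown,

$$\mathrm{Spt}^*(S)=\mathrm{Pls}^*(S)\cdot U_1(\{0\}).\tag{5}$$

### 6.3. Conflict

6.3.1. EXPLAINING THE ALGORITHM FOR CONFLICT. We have $\Gamma=\varnothing$ exactly when some marked vertex is unreachable. Indeed, an admissible path contains a route to every marked vertex. Conversely, a route to the last marked vertex (or to $0$ if there is none), followed by the open edge to $n+1$, is admissible.

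So we apply (2) for $t=1,\dots,n$, and report a conflict if we meet a marked vertex with no open edge from the current set. Step $t$ examines only the mark of $t$ and the edges into $t$, so again the steps use disjoint variables.

6.3.2. THE ALGORITHM FOR CONFLICT. Let $K_t(R)$ be the probability that steps $t,\dots,n$, started from $R$, report a conflict. Then $K_{n+1}(R)=0$, and the four outcomes of step $t$ give

$$\begin{aligned}K_t(R)={}&Q_t(R)\bigl[p_t+(1-p_t)K_{t+1}(R)\bigr]\\&+\bigl(1-Q_t(R)\bigr)\bigl[p_tK_{t+1}(\{t\})+(1-p_t)K_{t+1}(R\cup\{t\})\bigr].\end{aligned}\tag{6}$$

The conflict is $k=K_1(\{0\})$.

### 6.4. An example

Let $n=5$ and let $S$ visit $1,3,4$. For nonempty $R$, recursion (4) gives in turn

$$U_5(R)=Q_5(R),\qquad U_4(R)=p_4q_{45},\qquad U_3(R)=p_4q_{45}\bigl(p_3+(1-p_3)Q_4(R)\bigr).$$

Two more steps give

$$U_1(\{0\})=p_1p_4q_{45}\Bigl[q_{12}\bigl(p_3+(1-p_3)q_{14}\bigr)+(1-q_{12})q_{23}\bigl(p_3+(1-p_3)q_{14}q_{24}\bigr)\Bigr].$$

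Multiplying by $\mathrm{Pls}^*(S)=(1-p_2)(1-p_5)(1-q_{13})(1-q_{34})$ gives the value found in [3, Section 6.2.1].

### 6.5. The explicit formulas

The algorithm does not need the formulas of [3]. We derive them so that this part of the original result is proved as well.

6.5.1. SUPPORT. Let $S$ visit $s_1<\dots<s_m$, where $m\ge1$. Put $P=\{s_1,\dots,s_m\}$, and let $I$ be the set of vertices outside $S$ that lie between $s_1$ and $s_m$. Let $M$ range over the sets with $\{s_1,s_m\}\subseteq M\subseteq P$, and let $L$ range over the subsets of $I$. For $t\in(P\cup I)\setminus M$, let $a(t)$ and $b(t)$ be the nearest members of $M$ below and above $t$, and put

$$\xi_t=\prod_{\substack{u\in P\cup L\\ a(t)\le u<t}}q_{ut},\qquad \beta(u,t)=\prod_{\substack{v\in P\\ t<v\le b(t)}}q_{uv}.$$

Then

$$\begin{aligned}\mathrm{Spt}^*(S)={}&\mathrm{Pls}^*(S)\prod_{0<u<s_1}q_{u,s_1}\prod_{s_m<v\le n}q_{s_m,v}\\&\cdot\sum_{M,L}\ \prod_{t\in M}p_t\prod_{t\in P\setminus M}\bigl[(1-p_t)\beta(t^-,t)\bigr]\prod_{t\in I\setminus L}\xi_t\prod_{t\in L}\bigl[(1-\xi_t)\beta(t,t)\bigr].\end{aligned}$$

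This is the formula of [3, Section 6.2.3], whose variables $y$ and $z$ encode $M$ and $L$.

*Proof.* Multiply out (4). Since $Q_v(R)=0$ while $0\in R$, a nonzero term takes the branch $1-Q_t$ at every $t<s_1$ and the branch $p_t$ at $s_1$. Since $q_{u,n+1}=0$, it takes the branch $p_t$ at $s_m$ and the branch $Q_t$ at every later $t$. This accounts for the two products before the sum.

The term is now determined by the set $M$ where it takes the branch $p_t$ and the set $L\subseteq I$ where it takes the branch $1-Q_t$. For $t\in I$ we have $Q_t(R)=\xi_t$. The remaining requirements contribute one factor $q_{uv}$ for each pair $u<v$ with $u\in P\cup L$, $v\in P$, $u\ne v^-$, and no member of $M$ strictly between $u$ and $v$. Group these factors by $u$. For $u\in L$ they give $\beta(u,u)$. For $u\in P$ they give $\beta(u,u^+)$ if $u^+\in P\setminus M$, and there are none otherwise. ∎

6.5.2. CONFLICT. For $1\le i<j\le n$, let $\mathrm{Spt}^*_{ij}$ be the unnormalized support of the path visiting only $i$ and $j$, in the graph restricted to $i,\dots,j$. Then $k=\sum_{i<j}k_{ij}$, where

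$$k_{ij}=d_{ij}\Bigl(p_i-p_i\sum_{g<h<i}k_{gh}-\sum_{g<i}k_{gi}\Bigr),\qquad (1-q_{ij})\,p_i\,d_{ij}=q_{ij}\,\mathrm{Spt}^*_{ij}.$$

The second equation is an identity of polynomials and determines $d_{ij}$. This is the formula of [3, Section 6.3.2], where the bracket is substituted for $p_i$ in $q_{ij}\mathrm{Spt}^*_{ij}/(1-q_{ij})$.

*Proof.* Let $k_{ij}$ be the probability that $j$ is the first unreachable marked vertex and $i$ is the last marked vertex before it. Such an $i$ always exists, since the first marked vertex is reachable directly from $0$. Hence the $k_{ij}$ sum to $k$.

The event defining $k_{ij}$ is the intersection of two events that depend on disjoint variables:

- $i$ is marked and reachable;
- $j$ is the first marked vertex after $i$, and no chain of open edges leads from $i$ to $j$.

Let $d_{ij}$ be the probability of the second. The first has the probability in the bracket. Indeed, a marked $i$ is unreachable exactly when the first unreachable marked vertex either precedes $i$, which is independent of the mark of $i$, or is $i$ itself.

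Finally, both sides of the second equation equal $q_{ij}(1-q_{ij})$ times the probability that $i$ and $j$ are the only marked vertices among $i,\dots,j$ and no chain of two or more open edges joins them. For the right side, note that uniqueness forces both $i$ and $j$ to be marked, since otherwise a one-vertex path would also be admissible. ∎

## 7. COMPLEXITY

We charge unit cost for an arithmetic operation and for access to a table indexed by sets of vertices. A symbolic result is a list of assignments that may refer to earlier ones, as the conflict formula of [3] also does.

**Theorem.** *For the evidence of Section 3, the unnormalized plausibility, the unnormalized support and the conflict $k$ are given by (3)–(6). If $k<1$, the exact values of $\mathrm{Spt}(S)$ and $\mathrm{Pls}(S)$ can be calculated, numerically or symbolically,*

*(a) for any one path $S$, in time and space $O(2^n)=O(|\Theta|)$;*

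*(b) for all paths together, in time and space $O(n2^n)=O(|\Theta|\log|\Theta|)$.*

*Proof.* The formulas were proved in Sections 6.1–6.3.

(a) There are fewer than $2^{n+2}$ pairs $(t,R)$ with $1\le t\le n+1$ and $R\subseteq\{0,\dots,t-1\}$. Tabulate $Q_t(R)$ by adding one element to $R$ at a time, at one multiplication per entry. Then tabulate $K_t(R)$ and $U_t(R)$ for $t=n+1,\dots,1$, at a constant cost per entry. Formula (3) costs $O(n)$. Finish by applying (5) and dividing by $1-k$.

(b) The tables $Q$ and $K$ do not depend on $S$. By (4), $U_t(R)$ depends on $S$ only through $S\cap\{t,\dots,n\}$. At level $t$ there are therefore only

$$2^t\cdot2^{\,n-t+1}=2^{n+1}$$

entries for all paths together. Each is obtained at constant cost from two entries at level $t+1$. Finding the vertices $t^+$ and evaluating (3) cost $O(n)$ per path. The total is $O(n2^n)$.

Neither calculation branches on the values of $p_t$ or $q_{uv}$. Recording the operations instead of executing them gives the symbolic result within the same bounds. ∎

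Part (a) contains the bound of [3], with a factor $\log|\Theta|$ to spare. Figure 1 compares the two results.

| | Bound from [3] | The new algorithm |
|---|---|---|
| One path | $O(\lvert\Theta\rvert\log\lvert\Theta\rvert)$ | $O(\lvert\Theta\rvert)$ |
| All paths | $O(\lvert\Theta\rvert^2\log\lvert\Theta\rvert)$, by repetition | $O(\lvert\Theta\rvert\log\lvert\Theta\rvert)$ |

**Figure 1.** Time needed to calculate support and plausibility.

## 8. CONCLUSIONS

For independent vertex and edge evidence in a complete directed acyclic graph, support and conflict each follow from one pass over the vertices that remembers a set of reachable vertices. This gives a short proof of the result of Bergsten and Schubert. It also finds the best supported of all paths within the bound they gave for evaluating a single one. The cost remains exponential in the number of vertices, and we have not treated incompletely specified paths.
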